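# Sharp generic stability of smooth semi-infinite vector optimization problems under functional perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider semi-infinite vector optimization problems with $C^\infty$ data on compact semialgebraic decision and index sets. For an open dense set of such problems, every continuous perturbation of the objective and the constraints of small uniform size $\varepsilon$ moves the whole Pareto set by $O(\varepsilon^{1/3})$ in the Hausdorff distance, whatever the dimensions. For perturbations of the objective in a Hölder norm of order $\gamma\in[0,2]$, the exponent is $1/(3-\gamma)$. These exponents are attained on open sets of problems. For semi-infinite constraints there is no such gain: for every finite $\rho$, the best dimension-free exponent under $C^\rho$ perturbations of the right-hand side is still $1/3$. The upper bounds rest on a general theorem: on an open dense set of smooth data on cubes, any uniformly bounded family of sets given by a first-order formula is locally bi-Lipschitz trivial.

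**Mathematics Subject Classification** 90C29 · 90C31 · 90C34 · 03C64

**Keywords** Semi-infinite vector optimization · Pareto solution map · Hölder stability · Genericity · O-minimal structure

## 1 Introduction

Let $\Omega\subset\mathbb R^n$ and $T\subset\mathbb R^l$ be nonempty compact sets, and let
$$P:=C[\Omega,\mathbb R^s]\times C[\Omega\times T,\mathbb R^m]\times C[T,\mathbb R^m]$$
be the space of continuous triples $p=(f,g,b)$. Its norm $\|\cdot\|$ is the sum of the three uniform norms. With vectors ordered componentwise, each $p$ determines the problem
$$(\mathrm{SVO})_p:\quad \min f(x)\quad\text{subject to}\quad x\in C(p):=\{x\in\Omega\mid g(x,t)\le b(t)\ \ \forall t\in T\}.$$
Its sets of Pareto and weak Pareto solutions are denoted by $\mathcal S(p)$ and $\mathcal S^w(p)$.

Chuong, Huy and Yao [4], extending [22,23], characterized the lower and the upper semicontinuity of $\mathcal S$ at points where $C$ is lower semicontinuous. These criteria, like Baire category results for continuous data [24], do not say how far the Pareto set moves when the data are known to accuracy $\varepsilon$. Quantitative results usually require structure, such as linear data [2], polynomial data [13], or a tame family with finitely many parameters [5].

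For smooth data, the program of Smale [18] led to stratifications of the critical and the local Pareto sets of generic maps; see [6,21] and the survey [16]. Those sets are described by jets at a single point, whereas the definition of $\mathcal S(p)$ is global and contains alternating quantifiers. Topological stability of the semi-infinite feasible set was characterized in [14].

Our aim is to find the modulus of continuity of $\mathcal S$ at a generic smooth problem, for the full class of perturbations used in [4]. We assume that $\Omega$ and $T$ are semialgebraic, but we assume no convexity and no constraint qualification. We obtain an open dense set $\mathcal O$ of $C^\infty$ triples, which is also of full measure, such that every $p\in\mathcal O$ has the following properties.

(a) For all continuous $p'$ near $p$,
$$d_H(\mathcal S(p'),\mathcal S(p))\le K\|p'-p\|^{1/3}.$$
For perturbations of the objective in a Hölder norm of order $\gamma\in[0,2]$, the exponent improves to $1/(3-\gamma)$. If $T$ is finite, the same improvement holds for the constraints (Theorem 5.1).

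(b) For smooth $p'$ close to $p$ in $C^r$, where $r$ depends on $p$, a bi-Lipschitz homeomorphism of $\Omega$ carries $C(p)$, $\mathcal S(p)$ and $\mathcal S^w(p)$ onto their counterparts for $p'$ (Corollary 4.3).

The exponents in (a) are attained on an open set of problems with three objectives. Moreover, infinitely many constraints behave differently from finitely many. For finite $T$, two derivatives give Lipschitz stability in all dimensions. For $T=[0,1]$, no fixed number of derivatives gives a dimension-free exponent above $1/3$, even if only $b$ is perturbed (Corollary 6.2). We do not determine the best exponent for each fixed pair $(n,s)$, and the set $\mathcal O$ and the constants are not explicit.

Property (b) is a case of Theorem 4.2, which covers every bounded solution concept expressible by a first-order formula in the data. The closest earlier results are those of Grigoriev [10] and Le Gal [15], that a residual set of smooth functions generate o-minimal structures, and Valette's bi-Lipschitz triviality theorem for definable families with finitely many parameters [19,20]. Neither controls *all* smooth data near a given one. We bridge this gap by showing that every first-order sentence has a locally constant truth value at generic data. We then treat the direction of a perturbation as a further generic datum.

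Section 2 contains definitions and quoted results. Section 3 constructs cell decompositions over open sets of data, and Sect. 4 derives bi-Lipschitz stability. The Hölder estimates are proved in Sect. 5 and shown to be sharp in Sect. 6.

## 2 Preliminaries

We write $J:=[0,1]$, and $d_H$ for the Hausdorff distance, with $d_H(\emptyset,\emptyset)=0$. A scalar added to a vector is added to each component.

**Definition 2.1** A point $x\in C(p)$ belongs to $\mathcal S(p)$ if no $y\in C(p)$ satisfies $f(y)\le f(x)$ and $f(y)\ne f(x)$. It belongs to $\mathcal S^w(p)$ if no $y\in C(p)$ satisfies $f_i(y)<f_i(x)$ for all $i$.

For each $x\in C(p)$ there is $y\in\mathcal S(p)$ with $f(y)\le f(x)$: minimize $\sum_i f_i$ over the compact set of feasible points satisfying this inequality.

Fix closed boxes $Q_j\subset\mathbb R^{d_j}$, $1\le j\le q$, containing $J^{d_j}$ in their interiors. Put $\mathcal F:=\prod_jC^\infty(Q_j)$. With the $C^r$ norms $\|\cdot\|_r$, this is a separable Fréchet space in which polynomial tuples are dense. Let $\mu$ be the law of a tuple of random series $\sum_\alpha\xi_\alpha x^\alpha/\alpha!$, all coefficients being independent and uniform on $[-1,1]$.

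**Definition 2.2** (cf. [12]) A subset of $\mathcal F$ is *negligible* if it lies in a Borel set all of whose translates are $\mu$-null.

Countable unions of negligible sets are negligible. A negligible set has empty interior, since countably many translates of a nonempty open set cover $\mathcal F$. By Fubini's theorem, a Borel set is negligible if it meets every translate of some finite-dimensional space spanned by monomials in a Lebesgue null set.

**Definition 2.3** Fix a countable subfield of $\mathbb R$. A *formula* is built, using Boolean connectives and quantifiers over $\mathbb R$, from polynomial equations and inequalities over this field and from the relations "$x\in J^{d_j}$ and $y=F_j(x)$". A formula with $\nu$ free variables defines a set $X(F)\subset\mathbb R^\nu$ for each $F\in\mathcal F$, and we call $X$ a *definable family*. A *sentence* is a formula without free variables.

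The structure $\mathbb R_F$ consists of the sets obtained, for fixed $F$, when real parameters are also allowed. It is *o-minimal* if its subsets of $\mathbb R$ are finite unions of points and intervals. It is *polynomially bounded* if its functions $\mathbb R\to\mathbb R$ grow at most polynomially at infinity. All these notions apply equally to $\mathcal F^2$ and $\mathcal F^3$.

We use standard facts on semialgebraic sets [1], o-minimal structures [7] and Whitney stratifications [9], together with two theorems.

**Theorem 2.4** (Miller [17]) *An o-minimal expansion of the real field is either polynomially bounded or defines the exponential function.*

**Theorem 2.5** (Valette [19], [20, Theorem 5.5]) *Let $A\subset\mathbb R\times\mathbb R^N$ be definable in a polynomially bounded o-minimal expansion of the real field. Then $\mathbb R$ has a finite partition into points and intervals such that, for each part $I$ and each $\tau_1\in I$, there is a definable family of bi-Lipschitz homeomorphisms $A_{\tau_1}\to A_\tau$, $\tau\in I$, between the fibres.*

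We need Theorem 2.5 for a box $B\subset\mathbb R^n$, with homeomorphisms of $B$ that respect finitely many definable subsets of $\mathbb R\times B$. This version follows from the stated one. Write the subsets as Boolean combinations of closed definable sets $Z_j\subset\mathbb R\times B$, with $Z_1=Z_2=\mathbb R\times B$. Put $A=\bigcup_j Z_j\times Y_j$, where the $Y_j$ are unit cubes of dimension $j(n+1)$ in complementary coordinate subspaces. In $A_\tau$, the set $(Z_j)_\tau\times Y_j$ is the closure of the set of points whose local dimension lies between $j(n+1)$ and $j(n+1)+n$. Homeomorphisms between fibres therefore respect these sets and their intersections, hence all the sets $(Z_j)_\tau\times\{0\}$.

From now on $\Omega$ and $T$ are compact and semialgebraic, with their defining coefficients in the chosen field. After affine changes of variables, $\Omega\subset J^n$ and $T\subset J^l$. We denote by $P^\infty$ the space of triples $(f,g,b)$ that are smooth on fixed closed boxes containing these cubes in their interiors. It is a space of the form $\mathcal F$.

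## 3 Cell decomposition over the space of smooth data

In this section we prove that sentences have locally constant truth values at generic data. The use of divided differences and of constant rank strata comes from [10,11]. The fibre cutting and the induction follow the pattern of Gabrielov's theorem of the complement, as in [8]. The point here is to carry out the construction simultaneously for all data in an open set.

Below, $U\subset\mathcal F$ is nonempty, convex and open. A family $E=(E(F))_{F\in U}$ of subsets of $J^\nu$ is identified with its graph in $U\times J^\nu$. Its dimension is the largest covering dimension of a set $E(F)$. All these sets will be $\sigma$-compact, so the countable sum theorem for dimension applies.

An assertion holds *after shrinking $U$* if the convex open subsets of $U$ over which it holds cover $U$ up to a negligible set. Countably many of these subsets suffice, so shrinking can be iterated. We shrink tacitly whenever we apply a result of this section.

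Fix an open interval $I\supset J$ with $I^{d_j}\subset Q_j$ for all $j$. For $w\in I^N$ and $r\ge1$, let $\Pi^r_wF$ be the tensor-product Hermite interpolant of $F$ whose nodes in each variable are $w_1,\dots,w_N$, each taken $r$ times. Coinciding nodes add their multiplicities. The interpolant lies in the space $V$ of polynomial tuples of degree less than $rN$ in each variable. Newton's interpolation formula gives two facts.

**(I1)** $\Pi_w^rF$ is smooth in $w$, all its $w$-derivatives are continuous in $(F,w)$, and $\Pi^r_w(F+R)=\Pi^r_wF+R$ for $R\in V$.

**(I2)** The following are polynomial functions of $(w,\Pi_w^rF)$: the values of $F$ at points whose coordinates are among the $w_i$; the interpolants $\Pi^{r'}_{w'}F$, where $r'\le r$ and $w'$ is a subtuple of $w$; and, if $r'<r$, their first derivatives in $w'$.

The last assertion holds because differentiating a divided difference with respect to a node raises the multiplicity of that node by one.

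Put $\Gamma_F(w):=(w,\Pi_w^rF)$. A family is *basic* if it has the form
$$\Gamma^{-1}(A):=\{(F,w)\mid\Gamma_F(w)\in A\}$$
with $A\subset J^N\times V$ semialgebraic; arbitrary real coefficients are allowed here. It is *existential* if it is a coordinate projection of a basic family. By (I2), the basic families in $J^N$ form a Boolean algebra. Also by (I2), existential families are closed under finite unions, finite intersections, products and coordinate projections.

A *piece* is a family $M=\Gamma^{-1}(A)$, where $A$ is a semialgebraic $C^\infty$ submanifold and $\Gamma_F$ meets $A$ and is transversal to it for every $F\in U$. Each $M(F)$ is then a manifold of dimension $\dim A-\dim V$. Put $\partial M:=\Gamma^{-1}(\operatorname{cl}A\setminus A)$. Both $\partial M$ and $M\cup\partial M$ are closed in $U\times J^N$.

**Lemma 3.1** *After shrinking $U$, a basic family $\Gamma^{-1}(A)$ is a finite, possibly empty, union of pieces of dimension at most $\dim A-\dim V$. In particular, after shrinking, $\dim\partial M<\dim M$ for a given piece $M$.*

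*Proof* Take a semialgebraic Whitney stratification of $\operatorname{cl}A$ compatible with $A$. By Whitney's condition (a) and the compactness of $J^N$, the set of $F$ for which $\Gamma_F$ is transversal to all strata is open. Since $\Gamma_{F+R}=\Gamma_F+(0,R)$, Sard's theorem shows that its complement meets each translate of $V$ in a null set. So we may assume transversality throughout $U$.

For $F,F'\in U$, pull the stratification back by $(\tau,w)\mapsto\Gamma_{F+\tau(F'-F)}(w)$, with $\tau$ in an open interval slightly larger than $J$. The projection to $\tau$ is proper and is a submersion on each stratum. By Thom's first isotopy lemma, $\Gamma_F$ and $\Gamma_{F'}$ meet the same strata. This proves the first assertion. The second follows from $\dim(\operatorname{cl}A\setminus A)<\dim A$. □

**Lemma 3.2** *After shrinking $U$, an existential family is a finite union of families $\pi(M)$, where $M$ is a piece, every coordinate projection has constant rank on $M(F)$ independent of $F$, and the coordinate projection $\pi$ is an immersion on $M(F)$.*

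*Proof* Write the family as $\pi(B)$ with $B$ basic, and use induction on $d=\dim B$. By Lemma 3.1 we may assume that $B$ is a piece. By (I2), the tangent space of $B(F)$ at $w$ depends semialgebraically on $(w,\Pi_w^{r+1}F)$. Hence the subsets of $B$ on which the coordinate projections have prescribed ranks are basic. Split them into pieces. Those of dimension less than $d$ are covered by the induction. Those of dimension $d$ have fibres open in $B(F)$, so all ranks are constant on them.

Let $M=\Gamma^{-1}(A)$ be one of the latter, and suppose that $\pi$ is not an immersion on it. By constancy of the ranks, some coordinate $w_i$ has no critical point on any fibre of $\pi|_{M(F)}$. Choose a semialgebraic $C^1$ function $\psi\ge0$ with zero set $\operatorname{cl}A\setminus A$. Let $M'\subset M$ consist of the critical points of $\psi\circ\Gamma_F$ on the fibres of $\pi$. This family is basic. Split it into pieces, and let $M''$ be the union of those of dimension less than $d$. By the induction hypothesis, it suffices to prove that $\pi(M'')=\pi(M)$.

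Let $\Phi$ be a nonempty fibre of $\pi|_{M(F)}$. The function $\psi\circ\Gamma_F$ is positive on $\Phi$ and vanishes on $\operatorname{cl}\Phi\setminus\Phi$. Its maximizers on $\Phi$ thus form a nonempty compact subset of $M'(F)$. Choose a maximizer $w$ with the largest $w_i$. If $w$ lay in a $d$-dimensional piece of $M'$, then $M'(F)$ would contain a neighbourhood of $w$ in $M(F)$. The function $\psi\circ\Gamma_F$ would be constant near $w$ on $\Phi$, so $w_i$ would have a local maximum on $\Phi$. This is impossible, and therefore $w\in M''(F)$. □

By the constant rank theorem, the family in Lemma 3.2 has dimension $\max\dim M$. It also follows that, after shrinking, coordinate projections do not raise the dimension of an existential family.

We define *decompositions* of $U\times J^\nu$ into *cells* inductively. For $\nu=0$ the only cell is $U$. To pass from $\nu$ to $\nu+1$, choose on each cell continuous functions $0=\xi_0<\dots<\xi_k=1$ with existential graphs. The new cells are these graphs and the open bands between consecutive ones.

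Cells are connected and existential. If $e$ bands occur in the construction of a cell $D$, then $\dim D=e$, and the projection $\pi_D$ onto the band coordinates identifies $D$ with an open subset of $U\times\mathbb R^e$.

**Proposition 3.3** *Let $E_1,\dots,E_a$ be existential families in $J^\nu$. After shrinking $U$, there is a decomposition of $U\times J^\nu$ in which each $E_i$ is a union of cells.*

*Proof* The case $\nu=0$ follows from Lemma 3.1. Assume the result for $\nu$, and let the $E_i$ lie in $U\times J^{\nu+1}$.

Call an existential family $D\subset U\times J^\nu$ *good* if it carries continuous functions $0=\xi_0<\dots<\xi_k=1$ with existential graphs, such that each graph and each band is contained in or disjoint from each $E_i$. Existential subfamilies of good families are good. By the case $\nu$, it is enough to show that, after shrinking, every existential $D$ is a finite union of good families. We use induction on $e=\dim D$, and we may assume that $D$ is a cell.

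Apply Lemma 3.2 to the families $E_i\cap(D\times J)$. On each resulting piece $M$, the projection $(\pi_D\times\mathrm{id})\circ\pi$ into $\mathbb R^{e+1}$ is locally injective and has constant rank, so it is an immersion. If $\dim M=e+1$, the inverse function theorem with the parameter $F$ shows that $\pi(M)$ is open in $D\times J$.

Let $Z$ be the union of $D\times\{0,1\}$, of all the sets $\pi(\partial M)\cap(D\times J)$, and of the sets $\pi(M)$ with $\dim M\le e$. Projection along a compact cube is a closed map. Hence $Z$ is an existential family, closed in $D\times J$, with $\dim Z\le e$, and
$$\text{each }E_i\text{ meets }(D\times J)\setminus Z\text{ in a relatively open and closed set.}\tag{3.1}$$

Now apply Lemma 3.2 to $Z$. For each resulting piece $M$, let $\varpi$ denote the projection to $U\times J^\nu$. Call $M$ a *sheet* if $\pi_D\circ\varpi$ has rank $e$ on it. Let $D'$ be the union of the sets $D\cap\varpi(\partial M)$ over the sheets and of the sets $\varpi(M)$ over the other pieces. Then $\dim D'<e$, so $D'$ is covered by the induction on $e$.

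For a sheet, $\varpi:M\to D$ is a local homeomorphism. It is proper over $D\setminus D'$, and hence a finite covering there. So the fibre $Z_z\subset J$ over $z\in D\setminus D'$ is locally the set of values of finitely many continuous functions of $z$. By the case $\nu$, the set $D\setminus D'$ is a finite union of cells. On each of them the degrees of the coverings are constant, so $\operatorname{card}Z_z$ is bounded. The sets $\{z\mid\operatorname{card}Z_z\ge j\}$ are existential. After a further decomposition, $\operatorname{card}Z_z$ is therefore constant on each cell in $D\setminus D'$.

On such a cell, list the elements of $Z_z$ as $\xi_0(z)<\dots<\xi_k(z)$. Local functions with different values at a point stay different nearby. Since the cardinality is constant, those with equal values stay equal. Thus the $\xi_j$ are continuous. The graph of $\xi_j$ is existential, being described by the existence of $y_0<\dots<y_k$ in $Z_z$ with $y=y_j$.

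The bands are connected, so by (3.1) each is contained in or disjoint from each $E_i$. Finally, decompose compatibly with the projections of all the sets $E_i\cap\operatorname{graph}\xi_j$. The resulting cells in $D\setminus D'$ are good. □

Call $F\in\mathcal F$ *typical* if every sentence has a constant truth value on some neighbourhood of $F$, and $\mathbb R_F$ is o-minimal and polynomially bounded.

**Theorem 3.4** *All $F\in\mathcal F$ outside a negligible set are typical.*

*Proof* Apply a semialgebraic homeomorphism $\theta:\mathbb R\to(0,1)$ to every coordinate. If $X$ is defined by an atomic formula, then $\theta(X)$ is existential by (I2). By Proposition 3.3, complements of existential families are existential after shrinking. Induction on formulas now shows that, for every definable family $X$, the family $\theta(X)$ is a union of cells after shrinking.

There are countably many formulas. Hence every $F$ outside a negligible set has, for each formula, a neighbourhood with such a decomposition. The case $\nu=0$ gives local constancy of sentences. A subset of $\mathbb R$ definable with parameters is a fibre of some $X(F)$ in the last coordinate, so $\mathbb R_F$ is o-minimal.

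Suppose that $\mathbb R_F$ is not polynomially bounded. By Theorem 2.4, there is a formula $\Psi$ for which the following sentence holds at $F$: "for some parameters, $\Psi$ defines a differentiable $u:\mathbb R\to\mathbb R$ with $u'=u$ and $u(0)=1$". It then holds at a nearby polynomial tuple. By the Tarski–Seidenberg theorem the exponential function would be semialgebraic, which is false. □

Subtuples of a typical element of $\mathcal F^3$ are typical. So are its images under invertible linear changes of the three components with rational coefficients.

## 4 Bi-Lipschitz stability of definable solution maps

In this section we pass from one-parameter families to whole neighbourhoods in $\mathcal F$. The following lemma is a form of the generic Lipschitz continuity of tame maps (cf. [5]).

**Lemma 4.1** *Let $B$ be a closed box and $I$ an open interval. Let $u:I\times B\to B$ be definable in an o-minimal expansion of the real field and $L$-Lipschitz in $x\in B$. Then on some open subinterval $u$ is Lipschitz in $\tau$, uniformly in $x$.*

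*Proof* If $u(\cdot,x)$ is continuous at $\tau$ for all $x$ in a countable dense set, then it is so for all $x$. The definable set of $\tau$ where this fails is therefore countable, hence finite. So we may assume that $u$ is continuous.

Let $R$ be the open dense definable set on which $u$ is $C^1$, and put $\lambda(\tau):=\sup\{|\partial_\tau u(\tau,x)|:(\tau,x)\in R\}$. Suppose that $\lambda=\infty$ on an interval. Choose $x_\ell(\tau)$, definably in $(\ell,\tau)$, with $(\tau,x_\ell(\tau))\in R$ and $|\partial_\tau u|\ge\ell$ at this point. Except at finitely many $\tau$,
$$\ell\le\Big|\frac{d}{d\tau}u(\tau,x_\ell(\tau))\Big|+L|x_\ell'(\tau)|.$$
The components of $x_\ell$ and of $u(\cdot,x_\ell(\cdot))$ are uniformly bounded and have a uniformly bounded number of intervals of monotonicity. So the integral of the right-hand side is bounded independently of $\ell$, a contradiction.

Thus $\lambda$ is bounded on a subinterval. For a dense set of $x$, the segment $I\times\{x\}$ has only finitely many points outside $R$. The assertion follows for these $x$, and then for all $x$ by continuity. □

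**Theorem 4.2** *Let $X_1,\dots,X_a$ be definable families of subsets of a closed box $B$. There is an open set $\mathcal O\subset\mathcal F$ with negligible complement such that each $F_0\in\mathcal O$ has the following property. For some $r$ and $L$, and all $F$ in a $\|\cdot\|_r$-ball about $F_0$, there are $L$-bi-Lipschitz homeomorphisms $h_F$ of $B$ with $h_{F_0}=\mathrm{id}$ and*
$$h_F(X_i(F_0))=X_i(F)\quad(1\le i\le a),\qquad \sup_B|h_F-h_{F'}|\le L\|F-F'\|_r.\tag{4.1}$$

*Proof* Let $\mathcal O$ be the set of all $F_0$ with this property. It is open, because the maps $h_F\circ h_{F_1}^{-1}$ serve for any $F_1$ near $F_0$. We show that $F_0\in\mathcal O$ whenever $(F_0,H_0,H_1)\in\mathcal F^3$ is typical. Theorem 3.4 and Fubini's theorem for $\mu^{\otimes3}$ then complete the proof.

*Step 1.* Put $F_\tau:=F_0+\tau H_0$. The sets $X_i(F_\tau)$ depend definably on $\tau$ in $\mathbb R_{(F_0,H_0)}$. By Theorem 2.5 there are a rational $\tau_1>0$ and a definable family of bi-Lipschitz homeomorphisms of $B$, indexed by $0<\tau<\tau_1$, carrying each $X_i(G_0)$ onto $X_i(F_\tau)$. Here $G_0:=F_{\tau_1}$.

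For these $\tau$, the tuples $F_0$ and $H_0$ are linear combinations of $F_\tau$ and $G_0$. Treat the coefficients, the number $\tau$ and all other real constants as a parameter vector $c$. We obtain a single formula $\Psi(c,x,y)$ about pairs $(F,G)$ such that the sentence

> for some $c$, the formula $\Psi(c,\cdot,\cdot)$ defines a bi-Lipschitz homeomorphism of $B$ carrying each $X_i(G)$ onto $X_i(F)$

holds at $(F_\tau,G_0)$ for all $0<\tau<\tau_1$. The pair $(F_0,G_0)$ is typical, so the sentence holds there too.

By definable choice [7, Chap. 6], a suitable $c$ for $(F_0,G_0)$ is definable without parameters. Substitute its definition into $\Psi$, and fix an integer $L_0$ bounding the bi-Lipschitz constant. By local constancy again, the resulting formula defines, for *every* $(F,G)$ near $(F_0,G_0)$, an $L_0$-bi-Lipschitz homeomorphism $k_{F,G}$ of $B$ carrying each $X_i(G)$ onto $X_i(F)$.

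*Step 2.* Consider the sentence about $(F,G,H)$ which says that, for some $\eta,K>0$,
$$\sup_B|k_{F+\tau H,G}-k_{F,G}|\le K|\tau|\qquad\text{whenever }|\tau|\le\eta.\tag{4.2}$$
By Lemma 4.1 it holds at $(F_0+\sigma H_1,G_0,H_1)$ for arbitrarily small $\sigma>0$. Hence it holds at the typical triple $(F_0,G_0,H_1)$. Fix rational $\eta$ and $K$ that work there. With these constants, (4.2) is itself a sentence, so it holds on a neighbourhood. In particular, for some $r$ and $\rho>0$ it holds whenever $G=G_0$, $\|F-F_0\|_r\le\rho$ and $\|H-H_1\|_r\le\rho$. We choose $r$ and $\rho$ so that Step 1 also applies to these $(F,G)$.

Let $F\ne F'$ lie in a sufficiently small $\|\cdot\|_r$-ball about $F_0$. Put
$$\tau:=\|F-F'\|_r/\rho,\qquad H:=H_1+(F-F')/\tau.$$
Then $F+\tau H_1=F'+\tau H$. Applying (4.2) at $(F,G_0,H_1)$ and at $(F',G_0,H)$ gives $\sup_B|k_{F,G_0}-k_{F',G_0}|\le2K\tau$. The maps $h_F:=k_{F,G_0}\circ k_{F_0,G_0}^{-1}$ have the required properties. □

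The sets $\Omega$, $C(p)$, $\mathcal S(p)$ and $\mathcal S^w(p)$ are definable families of subsets of $J^n$. This gives the next result.

**Corollary 4.3** *Let $\Omega$ and $T$ be compact and semialgebraic. There is an open dense set $\mathcal O\subset P^\infty$ with negligible complement such that each $p\in\mathcal O$ has the following property. For some $r$ and $L$, and all smooth $q$ in a $\|\cdot\|_r$-ball about $p$, there are $L$-bi-Lipschitz homeomorphisms $h_q$ of $\Omega$ carrying $C(p),\mathcal S(p),\mathcal S^w(p)$ onto $C(q),\mathcal S(q),\mathcal S^w(q)$, with $h_p=\mathrm{id}$ and $\sup_\Omega|h_q-h_{q'}|\le L\|q-q'\|_r$.*

Taking $q$ polynomial shows that $\mathcal S(p)$ is bi-Lipschitz homeomorphic to a semialgebraic set. Theorem 4.2 applies in the same way to generalized semi-infinite, multilevel and equilibrium problems on compact semialgebraic sets.

## 5 Hölder continuity of the Pareto solution map

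We now allow nonsmooth perturbations. Write $G:=g-b$. For a function $\varphi$, let $|\varphi|_0$ be its uniform norm on $\Omega$. For a function given on $J^n$, let $|\varphi|_\gamma$ be its $C^{0,\gamma}$ norm if $0<\gamma\le1$, and its $C^{1,\gamma-1}$ norm if $1<\gamma\le2$. For vector functions we take the maximum over the components.

**Theorem 5.1** *Let $\Omega$ and $T$ be compact and semialgebraic, and let $p$ belong to the set $\mathcal O$ of Corollary 4.3. There are $\delta_0,K>0$ with the following property. Let $0<\delta\le\delta_0$ and $0\le\gamma\le2$. Suppose that $p'\in P$ satisfies $|f'-f|_\gamma\le\delta^{3-\gamma}$ and one of the conditions*

(i) *$|G'(\cdot,t)-G(\cdot,t)|_0\le\delta^3$ for all $t\in T$;*

(ii) *$T$ is finite and $|G'(\cdot,t)-G(\cdot,t)|_\gamma\le\delta^{3-\gamma}$ for all $t\in T$.*

*Then $\mathcal S(p')$ and $\mathcal S^w(p')$ are within Hausdorff distance $K\delta$ of $\mathcal S(p)$. In particular, for all $p'\in P$ near $p$,*
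$$d_H(\mathcal S(p'),\mathcal S(p))\le K\|p'-p\|^{1/3}.\tag{5.1}$$

*Proof* We enclose $p'$ between two smooth problems that nearly touch at a chosen point, as one does with test paraboloids for viscosity solutions. Take $\delta_0\le1$. The constant $K$ may increase from line to line, but does not depend on $\delta$, $\gamma$ or $p'$.

Let $x\in J^n$ and $|\varphi|_\gamma\le\delta^{3-\gamma}$. Define $A_x\varphi$ to be $0$ if $\gamma=0$, the constant $\varphi(x)$ if $0<\gamma\le1$, and the first-order Taylor polynomial at $x$ if $\gamma>1$. Its coefficients are $O(\delta)$ and continuous in $x$. For $y\in\Omega$,
$$|\varphi(y)-A_x\varphi(y)|\le\delta^{3-\gamma}|y-x|^\gamma\le\delta(\delta^2+|y-x|^2)=:\omega_x(y).$$
Put $f_x:=f+A_x(f'-f)$. In case (i) put $G_x:=G$. In case (ii) put
$$G_x(y,t):=G(y,t)+\sum_{t'\in T}\chi_{t'}(t)\,A_x\big(G'(\cdot,t')-G(\cdot,t')\big)(y),$$
where $\chi_{t'}$ is a fixed smooth function equal to $1$ at $t'$ and to $0$ on $T\setminus\{t'\}$.

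Let $q_x^\pm$ be the smooth problem with objective $f^\pm:=f_x\pm2\omega_x$ and constraint function $G^\pm:=G_x\pm2\omega_x$, keeping $b$ unchanged. It depends continuously on $x$, and $\|q_x^\pm-p\|_r\le K\delta$. So Corollary 4.3 applies to it when $\delta_0$ is small. For $y\in\Omega$ we have
$$f^-(y)+\delta|y-x|^2\le f'(y)\le f^+(y)-\delta|y-x|^2,\qquad C(q_x^+)\subset C(p')\subset C(q_x^-).\tag{5.2}$$

We claim that
$$x\in C(q_x^-)\ \Longrightarrow\ \text{there is }\tilde x\in C(q_x^+)\text{ with }f^+(\tilde x)\le f^-(x)+K\delta^3.\tag{5.3}$$
Indeed, at $y=x$ both $f^+-f^-$ and $G^+-G^-$ equal $4\delta^3$. Thus $x$ is feasible for the problem obtained from $q_x^+$ by relaxing the constraints by the constant $4\delta^3$. Corollary 4.3 yields $\tilde x\in C(q_x^+)$ with $|\tilde x-x|\le K\delta^3$. The maps $f^+$ are uniformly Lipschitz, and (5.3) follows.

*Upper estimate.* Let $x\in\mathcal S^w(p')$. By (5.2), we can take $\tilde x$ as in (5.3). Choose $y\in\mathcal S(q_x^+)$ with $f^+(y)\le f^+(\tilde x)$. Then $y\in C(p')$ and
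$$f'(y)+\delta|y-x|^2\le f^+(y)\le f^-(x)+K\delta^3\le f'(x)+K\delta^3.$$
Since $f'_i(y)\ge f'_i(x)$ for some $i$, we get $|y-x|\le K\delta$. By Corollary 4.3, $y$ is within $K\delta$ of $\mathcal S(p)$. Hence so is $x$.

*Lower estimate.* Let $x_0\in\mathcal S(p)$. By Brouwer's theorem, the continuous map $x\mapsto h_{q_x^-}(x_0)$ of $J^n$ into itself has a fixed point $x$. It satisfies $x\in\mathcal S(q_x^-)$ and $|x-x_0|\le K\delta$. Take $\tilde x$ as in (5.3). It is feasible for $p'$, so there is $y\in\mathcal S(p')$ with $f'(y)\le f'(\tilde x)$. Then $y\in C(q_x^-)$ and
$$f^-(y)+\delta|y-x|^2\le f'(y)\le f^+(\tilde x)\le f^-(x)+K\delta^3.$$
Since $f_i^-(y)\ge f_i^-(x)$ for some $i$, we get $|y-x|\le K\delta$, and so $|y-x_0|\le K\delta$.

As $\mathcal S(p')\subset\mathcal S^w(p')$, the two estimates prove the theorem. □

**Corollary 5.2** *Let $p\in\mathcal O$ with $C(p)\ne\emptyset$. Then $\mathcal S^w(p)=\operatorname{cl}\mathcal S(p)$, and $\mathcal S:P\rightrightarrows\Omega$ is lower semicontinuous at $p$. It is upper semicontinuous at $p$ if and only if $\mathcal S(p)$ is closed.*

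*Proof* The set $\mathcal S^w(p)$ is closed, so the equality follows from Theorem 5.1 with $p'=p$ and $\delta\to0$. Estimate (5.1) gives lower semicontinuity, and also upper semicontinuity when $\mathcal S(p)$ is compact. Conversely, upper semicontinuity implies $\mathcal S(p)=\mathcal S^w(p)$ by [4, Theorem 5.1]. □

## 6 Sharpness of the exponents

To show that a generic estimate is sharp, one needs an open set of examples. In this section we construct such sets.

**Theorem 6.1** *Let $k\ge1$ be an integer, $T=[0,1]$ and $m=1$. There are $n$, $s$, a box $\Omega\subset\mathbb R^n$ and a nonempty open set $\mathcal W\subset P^\infty$ with the following property. For each $p=(f,g,b)\in\mathcal W$ there are $c>0$ and, for all small $\delta>0$, smooth functions $\beta_\delta(t)$ and $\psi_\delta(x)$ with*
$$\|\beta_\delta\|_\rho=O(\delta^{3-\rho/k})\quad(\rho=0,1,2,\dots),\qquad|\psi_\delta|_\gamma=O(\delta^{3-\gamma})\quad(0\le\gamma\le2),$$
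*such that each of the problems $(f,g,b-\beta_\delta)$ and $(f+(0,\dots,0,\psi_\delta),g,b)$ has a Pareto solution at distance at least $c\delta$ from $\mathcal S(p)$.*

*Proof* Below, $c$ and $K$ denote small and large positive constants depending only on $k$.

*Step 1: the open set and the points $x^\delta$.* Put $N:=3k+1$ and $Y:=[0,1]^{2k+1}$, with coordinates $y_0,\dots,y_{2k}$. Consider pairs consisting of a polynomial in $y$ and a polynomial in $(y,t)$, both of degree at most $N$. Identify such a pair with its coefficient vector $u\in\mathbb R^{s-1}$; this defines $s$. Put
$$(\varphi_u,H_u):=\Big(y_0+\sum_jy_j^3,\ \ t^{3k}+\sum_jy_jt^j\Big)+u.$$
On $\Omega:=[-1,1]^{s-1}\times Y$, with data given on $[-3,3]^n$, consider the problem $p_*$ defined by
$$f(u,y)=\Big(u,\ \varphi_u(y)-M\sum_iu_i\Big),\qquad g=-H_u(y,t),\qquad b=0.$$
The constant $M$ will be large, and a constant $\kappa\in(0,1)$ will be small. Both depend only on $k$, and $c$ and $K$ are independent of them.

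For $p$ in a small neighbourhood $\mathcal W$ of $p_*$, use $v:=(f_1,\dots,f_{s-1})$ and $y$ as coordinates. This change is close to the identity. The decision set now lies between $[-\frac34,\frac34]^{s-1}\times Y$ and $[-2,2]^{s-1}\times Y$. The last objective and the constraint take the form
$$f_s=\varphi(v,y)-M\sum_iv_i,\qquad H(v,y,t):=b-g\ge0,$$
where $(\varphi,H)$ is within $\kappa$ of $(\varphi_v,H_v)$ in the $C^{N+2}$ norm.

For small $\delta>0$ put $\tau:=(A\delta)^{1/k}$, with $A=A(k)$ fixed in Step 3. Write
$$y^\delta:=(\delta,\dots,\delta),\qquad w:=y-y^\delta,\qquad W(t):=\sum_jw_jt^j.$$
The pair of polynomials
$$\Big(\frac1\tau\int_0^\tau W(t)\,dt+\sum_j(w_j^3-\delta w_j^2),\ \ t^{3k}+W(t)\Big)\tag{6.1}$$
equals $(\varphi_0,H_0)+u^\delta$, where $u^\delta\to0$ as $\delta\to0$.

The Taylor polynomials of degree $N$ of $(\varphi(v,\cdot),H(v,\cdot,\cdot))$ at $(y^\delta,0)$ equal $(\varphi_0,H_0)+v+e(v)$, with $e$ continuous and $|e|\le K\kappa$. By Brouwer's theorem, they equal (6.1) for some $v^\delta\in[-\frac12,\frac12]^{s-1}$. At $v=v^\delta$, the derivatives of order $j\le N+1$ of the Taylor remainders are bounded by
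$$K\kappa(|w|+t)^{N+1-j},\tag{6.2}$$
where $t$ is omitted for $\varphi$.

Put $x^\delta:=(v^\delta,y^\delta)$ and $H^\delta(t):=H(x^\delta,t)$. Then $\frac12t^{3k}\le H^\delta(t)\le2t^{3k}$ on $T$, so $x^\delta$ is feasible.

*Step 2: no Pareto solution of $p$ is close to $x^\delta$.* Let $\lambda:=c_1\delta$ and $\eta:=c_2\lambda$, with $c_1,c_2$ small. Let $\bar x=(\bar v,\bar y)$ be feasible, with $|\bar x-x^\delta|\le\eta$. We show that $\bar x\notin\mathcal S(p)$. Put
$$\bar H(t):=H(\bar x,t)\ge0,\qquad a_j(t):=\partial_{y_j}H(\bar x,t),\qquad\tilde H(t):=\bar H(t)+\lambda^3\exp(-t/\lambda^{1/k}).$$
By (6.1) and (6.2), on $T$ we have
$$\tilde H^{(2k)}(t)\ge t^k-K\eta+\lambda\exp(-t/\lambda^{1/k})\ge\lambda/4,$$
as one sees by treating $t^k\ge\lambda$ and $t^k\le\lambda$ separately.

Each $a_j$ is within $K(\kappa+\eta)$ of $t^j$ in $C^{2k}$. Hence $a_0,\dots,a_{2k}$ are linearly independent, and $a_0,\dots,a_{2k-1}$ form a Haar system on $T$. Indeed, by Rolle's theorem a combination with $2k$ zeros has a zero in each derivative of order less than $2k$. This is impossible near a normalized polynomial of degree less than $2k$.

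Approximate $a_{2k}/\tilde H$ uniformly by combinations of the $a_j/\tilde H$, $j<2k$. By Chebyshev's alternation theorem [3, Chap. 3], the error of the best approximation attains its norm with alternating signs at $2k+1$ points $t_0<\dots<t_{2k}$. After normalization we obtain $Z=\sum_jz_ja_j$ with $|Z|\le\tilde H$ on $T$ and $Z(t_i)=\pm\tilde H(t_i)$ alternately. The weights of a divided difference also alternate, so
$$K|z|\ge|Z[t_0,\dots,t_{2k}]|\ge\tilde H[t_0,\dots,t_{2k}]\ge\frac{\lambda}{4\,(2k)!}.$$
Scaling $z$ down, we may assume that $|z|=c\lambda$ and $|Z|\le\tilde H/2$.

For $|y-\bar y|\le\lambda$, (6.2) gives
$$\|\partial_y^2H(\bar v,y,t)\|\le K(\lambda+t^{3k})\le K(\lambda+\bar H(t)).$$
Therefore, for small $\delta$,
$$H(\bar v,\bar y\pm z,t)\ge\bar H-\tfrac12\tilde H-K\lambda^2(\lambda+\bar H)\ge-K\lambda^3.$$
Since $\partial_{y_0}H\ge\frac12$ near these points, adding $2K\lambda^3$ to the coordinate $y_0$ of $\bar y\pm z$ gives feasible points $(\bar v,y^\pm)$. They remain in the decision set because $c_1$ is small.

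Within distance $O(\lambda)$ of $y^\delta$, the Hessian of $\varphi(\bar v,\cdot)$ is $-2\delta\,\mathrm{Id}+O(\lambda)$. Thus
$$\tfrac12\big(\varphi(\bar v,y^+)+\varphi(\bar v,y^-)\big)\le\varphi(\bar x)-c^2\delta\lambda^2+K\lambda^3<\varphi(\bar x)$$
for small $c_1$. One of the points $(\bar v,y^\pm)$ dominates $\bar x$. Hence
$$\operatorname{dist}(x^\delta,\mathcal S(p))\ge c_1c_2\delta.\tag{6.3}$$

*Step 3: a growth inequality.* Let $a\ge0$. Suppose that a point $(v,y)$ of the decision set satisfies $v\le v^\delta$ and $H(v,y,t)\ge H^\delta(t)-a$ on $[0,\tau]$. We claim that
$$f_s(v,y)-f_s(x^\delta)\ge|v-v^\delta|+\delta|w|^2-2a.\tag{6.4}$$
By (6.2), $W\ge-E$ on $[0,\tau]$, where
$$E:=a+K|v-v^\delta|+K\kappa|w|(|w|+\tau)^N.$$
By the equivalence of norms on polynomials of degree at most $2k$,
$$\frac1\tau\int_0^\tau W\ge\frac1\tau\int_0^\tau|W|-2E\ge c\tau^{2k}|w|-2E.$$
Since $w_j\ge-\delta$, we also have $\sum_j(w_j^3-\delta w_j^2)\ge c|w|^3-3\delta|w|^2$. For small $\kappa$ the remainder terms are absorbed, and we obtain
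$$f_s(v,y)-f_s(x^\delta)\ge(M-K)|v-v^\delta|+\tfrac c2\big(\tau^{2k}|w|+|w|^3\big)-3\delta|w|^2-2a.$$
Now $\tau^{2k}|w|+|w|^3\ge2A\delta|w|^2$. So (6.4) holds once $M$ and $A$ are large.

*Step 4: the perturbations.* Let $\chi$ be smooth with values in $[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $\beta_\delta(t):=\chi(t/\tau)H^\delta(t)$. The function $H^\delta$ vanishes to order $3k$ at $0$, and each of its derivatives is bounded uniformly in $\delta$. Hence
$$\|\beta_\delta\|_\rho=O(\tau^{3k-\rho})=O(\delta^{3-\rho/k}).$$
For $(f,g,b-\beta_\delta)$, the point $x^\delta$ is feasible, and (6.4) applies with $a=0$ to every feasible point with $v\le v^\delta$. So $x^\delta$ is a Pareto solution, and (6.3) gives the first assertion.

Next, let $\zeta$ be smooth and nondecreasing, equal to the identity on $[0,1]$ and constant on $[2,\infty)$. Put $\psi_\delta:=A'\delta^3\zeta(|w|^2/\delta^2)$, so that $|\psi_\delta|_\gamma=O(\delta^{3-\gamma})$. After adding $\psi_\delta$ to $f_s$, choose a Pareto solution $(v,y)$ whose value is at most that of $x^\delta$. Inequality (6.4) with $a=2\tau^{3k}$ gives
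$$|v-v^\delta|+\psi_\delta(y)\le4A^3\delta^3.$$
For a large constant $A'$ and small $\delta$, this solution lies within $\frac12c_1c_2\delta$ of $x^\delta$. The second assertion now follows from (6.3). □

**Corollary 6.2** *For every integer $\rho\ge0$ and every $\alpha>1/3$ there are dimensions $n,s$ and a nonempty open set of smooth problems, with $\Omega$ a box and $T=[0,1]$, at none of which a local estimate*
$$d_H\big(\mathcal S(f,g,b'),\mathcal S(f,g,b)\big)\le K\|b'-b\|_\rho^\alpha$$
*holds. In particular, the order $r$ in Corollary 4.3 cannot be chosen independently of the dimensions.*

*Proof* Apply Theorem 6.1 with $k$ so large that $\alpha(3-\rho/k)>1$. □

Theorem 6.1 uses many objectives. The following example shows that the exponents $1/(3-\gamma)$, including the exponent $1/3$ in (5.1), are already attained with three.

**Example 6.3** Let $\Omega=[-1,1]^2\times[0,1]$, $g=0$, $b=1$ and, with $M$ large,
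$$f(u,y)=\big(u_1,\ u_2,\ y^3+u_1y+u_2y^2-M(u_1+u_2)\big).$$
For any nearby smooth $p$, introduce $v$ and $\varphi$ as in Step 1. Then $5\le\partial_y^3\varphi\le7$. Brouwer's theorem gives $v^\delta\in[-\frac12,\frac12]^2$ such that $\partial_y\varphi=0$ and $\partial_y^2\varphi=-\delta$ at $x^\delta:=(v^\delta,\delta)$.

Points within $c\delta$ of $x^\delta$ have $0<y<1$ and $\partial_y^2\varphi<0$, so they are not Pareto solutions. On the other hand, Taylor's formula and the bound $y-\delta\ge-\delta$ give
$$f_3(v,y)-f_3(x^\delta)\ge|v-v^\delta|-K\delta^3\qquad\text{whenever }v\le v^\delta.$$
As in Step 4, adding $\psi_\delta$ to $f_3$ creates a Pareto solution within $c\delta/2$ of $x^\delta$. Thus, at every problem in an open set, a perturbation with $|\psi_\delta|_\gamma=O(\delta^{3-\gamma})$ moves the Pareto set by at least a fixed multiple of $\delta$.
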